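# LISTING APPROXIMATE COMMON NEIGHBOR COUNTS IN NEARLY OPTIMAL WORST-CASE TIME

Claude

*Autonomous unpublished manuscript*

## RESUMO

Estudamos a estimação do número de vizinhos comuns de todos os pares de vértices de um grafo com $m$ arestas e degenerescência $\kappa$, listando as estimativas não nulas. No modelo *word RAM*, com alta probabilidade, obtemos erro aditivo $\tau$ em tempo $O(m+m^2/\tau^2)$. Para $\tau\ge\kappa$, admitindo também um erro relativo fixo, obtemos tempo $O(m+m\kappa\log m/(\tau-\kappa+1))$. Contando a leitura da entrada, o primeiro limitante é ótimo no pior caso em função de $m$ e $\tau$. Quando $\kappa$ também é prescrito, o menor dos dois é ótimo a menos de um fator logarítmico.

Palavras-chave: Vizinhos comuns. Amostragem. Degenerescência.

## ABSTRACT

We study the time needed to estimate the number of common neighbors of every vertex pair when the nonzero estimates must be listed. Our algorithms are randomized, run on the word RAM and are correct for all pairs with high probability. For a graph with $m$ edges, we obtain additive error $\tau$ in time $O(m+m^2/\tau^2)$. Counting the time to read the input, this is optimal in the worst case up to a constant factor. In particular, linear time suffices for error $\epsilon\sqrt m$, for any fixed $\epsilon>0$. If the graph has degeneracy $\kappa\le\tau$ and a fixed relative error is also allowed, we obtain time $O(m+m\kappa\log m/(\tau-\kappa+1))$, which is $O(m\log m)$ at $\tau=2\kappa$. With wedge sampling and an unconditional lower bound, these results determine the worst-case cost for fixed relative error, up to one logarithmic factor, for all bounds on the number of edges, the number of wedges, the degeneracy and the additive error.

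Keywords: Common neighbors. Sampling. Degeneracy.

## 1 INTRODUCTION

For two vertices $u$ and $v$ of a graph, let $c(u,v)=|N(u)\cap N(v)|$ count their *common neighbors* (CN). The Jaccard and cosine similarities of the two vertices are functions of this count and their degrees. A sparse graph can have quadratically many nonzero counts, so a fast algorithm for all pairs must treat small counts as zero.

Consider a graph with $n$ vertices, $m$ edges, $w$ wedges (paths of length two) and maximum degree $\Delta$. Ribeiro (Ribeiro, 2025) estimates all counts by sampling vertices, edges or wedges. The errors contain an additive term proportional to $n$, $m$ or $w$, respectively, and the more accurate strategies are generally slower. We ask how much time a prescribed error requires, whatever the strategy.

### 1.1 OUR RESULTS

The table compares the guarantees for fixed accuracy $\epsilon$, threshold $\eta$ and failure probability. Here $c=c(u,v)$, and $\kappa\le\min\{\Delta,\sqrt{2m}\}$ is the degeneracy.

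| Method | Error for all pairs | Time |
|---|---|---|
| Vertices (Ribeiro, 2025, Thm. 15) | $\epsilon\max\{c,\eta n\}$ | $O(m+\Delta^2\log\Delta)$ |
| Edges (Ribeiro, 2025, Thm. 16) | $\epsilon\max\{c,\eta m/2\}$ | $O(m+\Delta\log\Delta)$ |
| Wedges (Ribeiro, 2025, Thm. 17) | $\epsilon\max\{c,\eta w\}$ | $O(m)$ |
| **Algorithm 1** | $\epsilon\sqrt m$ | $O(m)$ |
| **Algorithm 2** | $\max\{\epsilon c,2\kappa\}$ | $O(m\log m)$ |

On the word RAM, Algorithm 1 achieves any additive error $\tau$ in time $O(m+m^2/\tau^2)$ (Theorems 2 and 3). For fixed parameters, one linear-time run therefore meets all three earlier guarantees (Corollary 1). Combined with recent bounds on rectangular matrix multiplication, the same estimator takes time $O(n^{2+\xi})$, for any fixed $\xi>0$, whenever $\tau\ge m/n^{5/4}$ (Theorem 4).

Algorithm 2 applies when $\tau\ge\kappa$ and achieves error $\max\{\tau,\epsilon c\}$. It leads to our main result (Theorem 9). For fixed $\epsilon\in(0,1)$, the worst-case time to read the graph and list estimates with this error is, up to a factor $O(\log m)$,

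$$m+\min\left\{\frac{m^2}{\tau^2},\ \frac{w}{\tau},\ \frac{m\kappa}{\tau-\kappa+1}\right\}.$$

The last term is present only when $\tau\ge\kappa$. The lower bound counts the pairs that must be listed and uses no hardness assumption.

### 1.2 RELATED WORK

Enumerating wedges gives the exact counts (An et al., 2019). Sampling wedges goes back to Cohen and Lewis (Cohen and Lewis, 1999). It gives the upper bound with the term $w/\tau$, which is not new. Apers, Cornelissen and Wang (Apers et al., 2025) refine this method for purely additive error. On the square of an adjacency matrix, their bound is $\tilde O(m+\Delta(m+w)/\tau^2)$. This can be smaller than $m^2/\tau^2$ when degrees are small, but it reaches order $m^3/\tau^2$.

Inner product sketches (Alon et al., 1999; Sarlós, 2006), with a length chosen for each pair, give $m+m^2/\tau^2$ up to polylogarithmic factors. We regard that consequence as folklore. Algorithm 1 removes all of these factors while remaining correct on all pairs simultaneously. Its one-bit tests follow linear counting (Whang et al., 1990) and the scale-dependent tests of Kushilevitz et al. (Kushilevitz et al., 2000). Besta et al. (Besta et al., 2022) already compare bit sketches of neighborhoods with word operations. Theorem 4 is an approximate counterpart of the almost quadratic range of exact sparse multiplication (Yuster and Zwick, 2005).

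Algorithm 2 builds on vertex orderings (Chiba and Nishizeki, 1985), which have been combined with sampling to count cliques (Jain and Seshadhri, 2017). Setting aside a few elements of each set is the idea behind prefix filtering (Chaudhuri et al., 2006). We have not seen the resulting bound for CN, or the matching lower bound, in earlier work. The gain is polynomial. For $\kappa=m^{1/3}$, $\tau=2\kappa$ and $w\ge m^{5/3}$, the bounds from sketching ($m^2/\tau^2$), wedge sampling ($w/\tau$) and ordered enumeration ($m\kappa$) are all $\Omega(m^{4/3})$, whereas ours is $O(m\log m)$.

Other algorithms depend on the output, through the number of reported pairs (Deng et al., 2018) or the Frobenius norm of the small entries (Pagh, 2013; Bringmann et al., 2026). They may be faster on particular graphs, but they too are subject to our lower bound.

## 2 PRELIMINARIES

We fix the notation, the output convention and the probabilistic tools.

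### 2.1 GRAPH THEORY

The graph $G=(V,E)$ is simple and undirected, has $m\ge2$ edges and no isolated vertices, and is given by adjacency arrays. We take $V=\{1,\dots,n\}$ and write $d_v$ for the degree of $v$. A *pair* consists of two distinct vertices. Since $n\le2m$, there are fewer than $2m^2$ pairs.

A wedge $(u,t,v)=(v,t,u)$ has *center* $t$ and *ends* $u,v$. Exactly $c(u,v)$ wedges have ends $u,v$. Radix sorting all wedges by their ends thus gives the exact counts in time $O(m+w)=O(m^2)$.

**Definition 1.** *A list of triples $(u,v,\hat c(u,v))$ assigns the estimate zero to every unlisted pair. It is a* $(\tau,\epsilon)$-approximation *if every pair satisfies*

$$|\hat c(u,v)-c(u,v)|\le\max\{\tau,\epsilon\,c(u,v)\}.$$

The algorithms of (Ribeiro, 2025) likewise write down each nonzero estimate. Unless stated otherwise, $\tau$ is a positive integer.

**Definition 2.** *The* degeneracy *$\kappa$ is the least integer for which $V$ can be ordered so that each vertex has at most $\kappa$ later neighbors.*

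Such an order can be found in time $O(m)$ (Matula and Beck, 1983). Fix one, and let $N^+(t)$ be the set of later neighbors of $t$. A wedge $(u,t,v)$ is *forward* if $u,v\in N^+(t)$. Let $W^+$ be the set of forward wedges, and let $c^+(u,v)$ count those with ends $u,v$.

**Proposition 1.** *We have $|W^+|\le m\kappa/2$. If $u$ precedes $v$, then*

$$c(u,v)=c^+(u,v)+|N^+(u)\cap N(v)|.$$

*In particular, $0\le c(u,v)-c^+(u,v)\le\kappa$.*

*Proof.* The sizes $|N^+(t)|$ are at most $\kappa$ and sum to $m$, so $\sum_t\binom{|N^+(t)|}{2}\le m\kappa/2$. A common neighbor that precedes $u$ also precedes $v$, and it is the center of a forward wedge. The other common neighbors are exactly the elements of $N^+(u)\cap N(v)$. □

### 2.2 SAMPLE COMPLEXITY

We use a RAM with words of $\Theta(\log m)$ bits. Arithmetic, bitwise operations and drawing a uniform integer from a word-sized range take constant time. We assume that the failure probability satisfies $2^{-m}\le\delta\le1/2$, and we put

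$$L=\lceil\lg m\rceil,\qquad\lambda=\lceil\lg(16m^2/\delta)\rceil.$$

Then $\lambda\ge L$ and $e^{-\lambda}\le\delta/(16m^2)$.

**Theorem 1** (Bernstein's inequality; see (Boucheron et al., 2013), Ch. 2)**.** *Let $X$ be a sum of independent random variables with values in $[0,b]$, and let $\mu=\mathbb E[X]$. With probability at least $1-2e^{-\lambda}$,*

$$|X-\mu|\le\sqrt{2b\mu\lambda}+b\lambda,$$

*and hence $X\le2\mu+2b\lambda$.*

To *sample a nonempty finite set $U$ at rate $\rho$* is to draw $s=\lceil\rho|U|\rceil$ independent uniform elements of $U$. If $X$ draws land in a subset $S$, the *estimate of $|S|$* is $X|U|/s$.

**Lemma 1.** *Let $\tau>0$ be real, $0<\epsilon<1$, $|S|\le c$ and $\rho\ge32\lambda/(\epsilon\tau)$. With probability at least $1-2e^{-\lambda}$, the estimate of $|S|$ has error at most $\frac12\max\{\tau,\epsilon c\}$. Moreover, $\Pr(X=0)\le e^{-\rho|S|}$.*

*Proof.* Let $p=s/|U|\ge\rho$, so that $\mathbb E[X]=p|S|$. Theorem 1 bounds the error by

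$$\sqrt{\frac{2|S|\lambda}{p}}+\frac\lambda p\le\frac{\sqrt{\epsilon c\tau}}4+\frac\tau{32}\le\frac12\max\{\tau,\epsilon c\}.$$

Also, $\Pr(X=0)=(1-|S|/|U|)^s\le e^{-p|S|}$. □

## 3 ADDITIVE AND NORMALIZED ESTIMATES

A vertex is *light* if its degree is at most $\tau$. Zero is a valid estimate for every pair that contains a light vertex. There are at most $2m/\tau$ other vertices. We call them *medium* if their degree is at most $m/L$, and *giant* otherwise.

### 3.1 ESTIMATION VIA GROUPS OF SAMPLED VERTICES

A union bound over the pairs increases sample sizes by a factor of order $L$, and we must recover this factor twice. When samples are compared, we recover it by keeping one bit per group of sampled vertices. When samples are generated, we recover it from the degree bound $m/L$. The giant vertices violate that bound, but they are few enough to be handled exactly.

#### 3.1.1 Sample Space and Sample Size Results

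Let $M$ be the power of two with $8m\le M<16m$. We regard $n+1,\dots,M$ as dummy vertices without neighbors. The *level* of $v$ is $\ell(v)=\lceil\lg d_v\rceil$, so $d_v\le2^{\ell(v)}<2d_v$. For levels $i\ge j$ of non-light vertices, define

$$q_i=2^{-i-2},\qquad r_i=q_iM,\qquad s_{ij}=\left\lceil\frac{512\cdot2^{i+j}\lambda}{\tau^2}\right\rceil.$$

Since $2^i<2m$, the number $r_i$ is a positive integer and a power of two. Since $2^j>\tau$, we have $s_{ij}\ge\lambda$ and $s_{ij}=O(2^{i+j}\lambda/\tau^2)$.

A *level-$i$ test* consists of $r_i$ independent uniform draws from $\{1,\dots,M\}$. It *hits* $v$ if some draw lies in $N(v)$. It avoids a fixed set of size $x$ with probability

$$f_i(x)=(1-x/M)^{r_i}.$$

For $0\le x\le2^{i+1}$, Bernoulli's inequality gives $(1-x/M)^{r_i-1}\ge1-q_ix\ge1/2$. Thus $-f_i'(x)\in[q_i/2,q_i]$, and

$$\frac{q_i}2(y-x)\le f_i(x)-f_i(y)\le q_i(y-x)\qquad(0\le x\le y\le2^{i+1}).\tag{3.1}$$

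**Lemma 2.** *Let $u,v$ be non-light vertices of levels $i\ge j$, respectively, and let $y=|N(u)\cup N(v)|$. Among $s=s_{ij}$ independent level-$i$ tests, let $Z$ count those that hit $v$ but not $u$. With probability at least $1-2e^{-\lambda}$,*

$$\left|\frac Zs-\bigl(f_i(d_u)-f_i(y)\bigr)\right|\le\frac{q_i\tau}7.\tag{3.2}$$

*Proof.* A test is counted exactly when it avoids $N(u)$ but does not avoid $N(u)\cup N(v)$. This has probability $\pi=f_i(d_u)-f_i(y)$. We have $y\le2^{i+1}$ and $y-d_u\le2^j$, so (3.1) gives $\pi\le q_i2^j$. Moreover, $\lambda/s\le q_i\tau^2/(128\cdot2^j)$ and $\tau<2^j$. By Theorem 1, with the stated probability,

$$\left|\frac Zs-\pi\right|\le\sqrt{\frac{2\pi\lambda}s}+\frac\lambda s\le\frac{q_i\tau}8+\frac{q_i\tau}{128}\le\frac{q_i\tau}7.\qquad\square$$

Since $c(u,v)=d_u+d_v-y$, it remains to recover $y$. We can afford only constant time per pair for this step.

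**Lemma 3.** *For each level $i$, a decoder can be built in time $O(2^iL)$ that maps $(d_u,Z,s)$ to an integer $\hat y$ in constant time. Whenever (3.2) holds, $|\hat y-y|\le\tau$.*

*Proof.* Let $\theta=q_i/64$. For each integer $x\in[0,2^{i+1}]$, compute a multiple $F[x]$ of $\theta$ with $|F[x]-f_i(x)|\le\theta$. This takes $\lg r_i=O(L)$ squarings of $1-x/M$ and a final rounding. A truncated squaring in $[0,1]$ at most doubles the error and adds one unit in the last place, so $O(L)$ bits of precision suffice.

By (3.1), consecutive values of $f_i$ differ by at least $32\theta$, so $F$ is decreasing. The interval $[-2,2]$ contains $O(2^i)$ multiples $z$ of $\theta$. One merge of two sorted sequences finds, for each such $z$, an index $Y[z]$ that minimizes $|F[Y[z]]-z|$.

To decode, round $Z/s$ down to a multiple of $\theta$ and subtract it from $F[d_u]$. Call the result $z$, and return $\hat y=Y[z]$. Under (3.2), the three roundings give $|z-F[y]|\le q_i\tau/7+3\theta$. By minimality, $|z-F[\hat y]|$ obeys the same bound. Hence

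$$|f_i(\hat y)-f_i(y)|\le\frac{2q_i\tau}7+8\theta.$$

Now (3.1) yields $|\hat y-y|\le4\tau/7+1/4\le\tau$. □

For the giant vertices we use standard carry-save counting (Warren, 2012, Ch. 5).

**Lemma 4.** *The values $c(u,v)$, for all giant $u$ and non-light $v$, can be computed exactly in time $O(m+m^2/\tau^2)$.*

*Proof.* There are at most $2L$ giant vertices. For each $t\in V$, build a bit mask of $O(1)$ words that records its giant neighbors. This takes total time $O(m)$. The counts wanted for $v$ form the coordinatewise sum of the masks of the vertices in $N(v)$.

Give each of these $d_v$ masks weight one. Three masks of weight $2^h$ can be replaced by their bitwise parity, of weight $2^h$, and their bitwise majority, of weight $2^{h+1}$. This preserves the weighted sum and takes constant time. For $h=0,1,\dots$ in turn, apply the replacement until at most two masks of weight $2^h$ remain.

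Each replacement removes one mask, so there are at most $d_v$ replacements. The number of masks passed to the next weight at least halves, so only $O(L)$ weights occur. Reading the sums from the remaining masks then takes time $O(L^2)$.

The total over all non-light $v$ is $O(m+L^2m/\tau)$. Finally, $L^2m/\tau\le L^4+m^2/\tau^2$ and $L^4=O(m)$. □

#### 3.1.2 Algorithm

Let $I$ be the set of levels of medium vertices. The algorithm makes $D=\sum_{i\in I}s_{ii}r_i$ draws. We call each execution of its innermost sampling loop a *visit*. To make the time bound hold on every run, the algorithm stops and fails after more than $D+4m\lambda/\tau$ visits.

**Algorithm 1:** AdditiveCN$(G,\tau,\delta)$

**input:** Graph $G$, additive error $\tau$, failure probability $\delta$
**output:** A list of estimates

1. List the exact counts given by Lemma 4.
2. For every vertex, build the array of its medium neighbors.
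3. For each $i\in I$:
   - Build the decoder of Lemma 3.
   - For each medium $v$ with $\ell(v)\le i$, create a string $S_i(v)$ of $s_{i,\ell(v)}$ zero bits.
   - For $k=1,\dots,s_{ii}$, generate a level-$i$ test. For each draw $t$ in it, visit every medium neighbor $v$ of $t$. If $\ell(v)\le i$ and $k\le s_{i,\ell(v)}$, set $S_i(v)[k]\leftarrow1$.
4. For each pair of medium vertices, named so that $i=\ell(u)\ge j=\ell(v)$:
   - Let $Z$ count the positions $k\le s_{ij}$ with $S_i(v)[k]=1$ and $S_i(u)[k]=0$.
   - Decode $\hat y$ from $(d_u,Z,s_{ij})$ and list $(u,v,d_u+d_v-\hat y)$.

**Theorem 2.** *Algorithm 1 returns a $(\tau,0)$-approximation with probability at least $1-\delta$.*

*Proof.* The numbers of visits caused by different draws are independent. Each is at most $2m/\tau$ and has mean at most $2m/M\le1/4$. By Theorem 1, the limit on visits is exceeded with probability at most $2e^{-\lambda}$.

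Now consider the run without that limit. A pair with a light vertex has $c(u,v)\le\tau$ and receives zero. Any other pair with a giant vertex is counted exactly. By Lemmas 2 and 3, a pair of medium vertices has error above $\tau$ with probability at most $2e^{-\lambda}$. The total failure probability is at most $(4m^2+2)e^{-\lambda}\le\delta$. □

**Theorem 3.** *Algorithm 1 runs in time*

$$O\left(m+\frac{m^2}{\tau^2}\left(1+\frac{\log(1/\delta)}{\log m}\right)\right).$$

*This is $O(m+m^2/\tau^2)$ when $1/\delta$ is bounded by a fixed polynomial in $m$.*

*Proof.* Put $Q=m^2\lambda/(\tau^2L)$. We prove the bound $O(m+Q)$. Steps 1 and 2 are within it. If there is no medium vertex, we are done. Otherwise $\tau<m/L$, and so $m\lambda/\tau\le Q$.

Every $i\in I$ satisfies $2^i<2m/L$, so $\sum_{i\in I}2^i\le4m/L$. The decoders therefore cost $O(m)$, and

$$D=O\left(\sum_{i\in I}\frac{4^i\lambda}{\tau^2}\cdot\frac m{2^i}\right)=O(Q).$$

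Thus the draws and visits cost $O(Q)$.

For medium vertices $u,v$ of levels $i\ge j$, a string of $s_{ij}\ge L$ bits occupies $O(d_ud_v\lambda/(\tau^2L))$ words. We compute $Z$ in constant time per word, using bitwise operations and a table of the number of ones in each string of $\lceil L/2\rceil$ bits. This table takes time $O(m)$ to build. Since $\sum_{u,v\in V}d_ud_v=4m^2$, Step 4 costs $O(Q)$. The same sum pays for creating the strings, if we charge $S_i(v)$ to $(u,v)$ for one medium vertex $u$ of level $i$. □

**Corollary 1.** *Fix the failure probability. For every $\epsilon\in(0,1)$, all values $c(u,v)/n$ can be estimated within $\epsilon$ in time $O(m+(m/n)^2/\epsilon^2)$. All values $2c(u,v)/m$, and all values $c(u,v)/w$ if $w>0$, can be estimated within $\epsilon$ in time $O(m+1/\epsilon^2)$. For fixed $\epsilon,\eta\in(0,1)$, time $O(m)$ suffices to estimate all counts within $\epsilon\eta\min\{n,m/2,w\}$.*

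*Proof.* The bound $O(m+m^2/\tau^2)$ extends to real $\tau>0$: round down if $\tau\ge1$, and count exactly otherwise. Delete the components that consist of a single edge, which changes no count, and let $m'$ edges remain. Each remaining edge lies in a wedge, so $m'\le2w$. Also $\sqrt{m'}\le n$.

If $m'$ is below a suitable constant, count exactly. Otherwise apply Theorems 2 and 3 to the remaining graph, with $\tau$ equal to $\epsilon n$, $\epsilon m/2$, $\epsilon w$ and $\epsilon\eta\sqrt{m'}/2$, respectively. □

For comparison, the vertex- and edge-normalized algorithms of (Ribeiro, 2025) take time $O(m+\epsilon^{-2}\Delta^2\log\Delta)$ and $O(m+\epsilon^{-2}\Delta\log\Delta)$.

### 3.2 ESTIMATION VIA MATRIX PRODUCTS

When $\tau<m/n$, the bound $m^2/\tau^2$ exceeds the number of pairs, and it pays to compute the values $Z$ together. Let $\omega(x,y,z)$ be the exponent of multiplying an $n^x\times n^y$ matrix by an $n^y\times n^z$ matrix over the rationals. This function is monotone, continuous, symmetric and convex (Lotti and Romani, 1983).

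**Theorem 4.** *Fix $\beta\in[0,1]$ and $\xi>0$. If $m^2/\tau^2\le n^{2+\beta}$, a $(\tau,0)$-approximation can be computed with probability at least $1-1/n$ in time $O(n^{\omega(1,\beta,1)+\xi})$.*

*Proof.* Take $\delta=1/n$, so that $\lambda=O(\log n)$. Let $V_i$ contain all non-light vertices of level $i$. Then $|V_i|\le4m/2^i$. We treat each of the $O(\log^2n)$ choices of nonempty levels $i\ge j$ separately.

If $s_{ij}\ge n$, compute the counts between $V_i$ and $V_j$ exactly, by multiplying two submatrices of the adjacency matrix.

If $s_{ij}<n$, generate $s_{ij}$ level-$i$ tests. Here $4^j\le2^{i+j}\le\tau^2n$, so the number of draws is

$$s_{ij}r_i=O(2^jm\lambda/\tau^2)=O(\lambda m\sqrt n/\tau)=O(\lambda n^2).$$

Scan the neighbors of each draw to record which tests hit which vertices. By Theorem 1 with $b=n$, at most $s_{ij}r_i+2n\lambda$ neighbors are scanned, except with probability $2e^{-\lambda}$. We stop if this limit is exceeded. The values $Z$ are the entries of the product of two 0/1 matrices, one recording the misses of $V_i$ and the other the hits of $V_j$. Decode them by Lemma 3.

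There are at most $m^2$ choices of levels, so the total failure probability is at most $6m^2e^{-\lambda}\le\delta$. The work outside the products is $n^2\log^{O(1)}n$.

In both cases, the three dimensions are at most $n$, and their product is at most $|V_i||V_j|s_{ij}=O(\lambda n^{2+\beta})$. Up to $o(1)$, their exponents are thus dominated by a point of

$$\{(x,y,z)\in[0,1]^3:x+y+z=2+\beta\}.$$

This set is the convex hull of the permutations of $(1,\beta,1)$. By symmetry and convexity, $\omega\le\omega(1,\beta,1)$ on it. Rounding the exponents up to a sufficiently fine fixed grid leaves finitely many multiplication algorithms to use. The rounding and the logarithmic factors are absorbed by $n^\xi$. □

The equality $\omega(1,\beta,1)=2$ holds for $\beta\le0.321$ (Vassilevska Williams et al., 2024). Two recent preprints extend it to $\beta\le1/2$ (Uznański, 2026; Amanov et al., 2026). With their bound, the time is $O(n^{2+\xi})$ for all $\tau\ge m/n^{5/4}$.

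## 4 COMMON NEIGHBORS ESTIMATION

We now allow a relative error $\epsilon\in[1/m,1)$. Section 4.1 uses it to bring the additive error down to the scale of the degeneracy. Section 4.2 proves the lower bound and the main theorem.

### 4.1 ORIENTATION STRATEGY

By Proposition 1, forward wedges account for all but at most $\kappa$ common neighbors of each pair. Suppose that $\tau\ge\kappa$, and put $g=\tau-\kappa+1$. Every pair with $c(u,v)>\tau$ then has at least $g$ forward wedges. We sample densely enough to see one of them. For each pair seen, we replace the missing contribution by $\kappa/2$, the midpoint of its range.

**Algorithm 2:** ForwardCN$(G,\tau,\epsilon,\delta)$

**input:** Graph $G$ of degeneracy $\kappa\le\tau$, errors $\tau$ and $\epsilon$, failure probability $\delta$
**output:** A list of estimates

1. Compute a degeneracy order and the arrays $N^+(t)$. If $W^+$ is empty, return the empty list.
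2. Sample $W^+$ at rate $\rho=\max\{32\lambda/(\epsilon\tau),\ \lambda/g\}$. Let $s$ be the number of draws.
3. For each pair $u,v$ that forms the ends of $X\ge1$ sampled wedges, list $(u,v,\ X|W^+|/s+\kappa/2)$.

**Theorem 5.** *For $\tau\ge\kappa$, Algorithm 2 returns a $(\tau,\epsilon)$-approximation with probability at least $1-\delta$.*

*Proof.* If $W^+$ is empty, all counts are at most $\kappa\le\tau$. Otherwise apply Lemma 1 to the forward wedges of each pair, with $c=c(u,v)$. Except with probability $2m^2\cdot3e^{-\lambda}\le\delta$, both of the following hold:

- Every $c^+(u,v)$ is estimated within $\frac12\max\{\tau,\epsilon c(u,v)\}$.
- Every pair with $c^+(u,v)\ge g$ is listed.

By Proposition 1, an unlisted pair then has $c(u,v)\le g-1+\kappa=\tau$. A listed pair has error at most

$$\frac12\max\{\tau,\epsilon c(u,v)\}+\frac\kappa2\le\max\{\tau,\epsilon c(u,v)\}.\qquad\square$$

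**Theorem 6.** *Algorithm 2 runs in time*

$$O\left(m+m\kappa\left(\frac1{\tau-\kappa+1}+\frac1{\epsilon\tau}\right)\log\frac m\delta\right).$$

*For $\tau=2\kappa$, this is $O(\epsilon^{-1}m\log(m/\delta))$.*

*Proof.* In time $O(m)$, build an alias table (Vose, 1991) on the centers, with integer weights $\binom{|N^+(t)|}2$. To draw a uniform forward wedge in constant time, draw a center $t$ and then two distinct positions of $N^+(t)$. Radix sorting groups the draws by their ends in time $O(n+s)$. By Proposition 1, $s\le1+\rho m\kappa/2$. □

If pairs may be queried instead of listed, the missing contribution can be estimated as well.

**Theorem 7.** *Let $\epsilon,\eta\in[1/m,1)$. After preprocessing in time $O(m\lambda/(\epsilon^2\eta))$, any pair can be queried in time $O(\lambda\log m/(\epsilon^2\eta))$. With probability at least $1-\delta$, the answer for every pair has error at most $\epsilon\max\{c(u,v),\eta\kappa\}$.*

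*Proof.* Put $\tau=\epsilon\eta\kappa$ and $\rho=32\lambda/(\epsilon\tau)$. Sample $W^+$ and every $N^+(u)$ at rate $\rho$, skipping empty sets. Radix sort the adjacency arrays and the sampled wedges, and store the number of sampled wedges of each pair seen. Since $\rho\kappa=32\lambda/(\epsilon^2\eta)$, this is within the preprocessing bound.

For a query with $u$ before $v$, add the estimates of the two terms in Proposition 1. The first needs one binary search. The second needs at most $\lceil\rho\kappa\rceil$ binary searches in $N(v)$. By Lemma 1, the sum has error at most $\max\{\tau,\epsilon c(u,v)\}$ for all pairs, except with probability $8m^2e^{-\lambda}\le\delta$. □

### 4.2 THE TRADE-OFF BETWEEN TIME AND ERROR

In this section, the positive integers $m,w,\kappa$ are upper bounds. Let $\mathcal G(m,w,\kappa)$ be the class of graphs with at most $m$ edges, at most $w$ wedges and degeneracy at most $\kappa$. With $g=\tau-\kappa+1$, define

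$$B=\min\left\{\frac{m^2}{\tau^2},\ \frac w\tau,\ \frac{m\kappa}g\right\}.$$

Here and in Theorem 9, the last term is omitted if $g\le0$.

**Theorem 8.** *If $B\ge25m$, some bipartite graph in $\mathcal G(m,w,\kappa)$ has at least $B/200$ pairs with $c(u,v)>\tau$. For $0\le\epsilon<1$, every $(\tau,\epsilon)$-approximation lists all of these pairs.*

*Proof.* Let $R_0=B\tau/m\ge25\tau$ and $R=\lfloor R_0/5\rfloor$. Then

$$5\tau\le R\le\min\left\{\frac m{5\tau},\frac wm\right\},\qquad\text{and}\qquad R\le\frac{\kappa\tau}g\ \text{ if }g\ge1.$$

We first build a bipartite *block* with $R$ vertices, called *rows*, on one side. It will have degeneracy at most $\kappa$. Every row will have degree at most $5\tau$, and any two rows will have at least $\tau+1$ common neighbors.

If $g\le0$, join $\tau+1$ vertices to all rows. The degeneracy is $\tau+1\le\kappa$, and the other properties are immediate.

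If $g\ge1$, then $B\ge25m$ implies $\kappa\ge25$, and we also have $\kappa\le\tau\le R$. Join $\kappa$ *hubs* to all rows. Split the rows into $k=\lceil R/\lfloor\kappa/2\rfloor\rceil\ge2$ groups of size at most $\lfloor\kappa/2\rfloor$. For every two groups, add $g$ *connectors* adjacent to all rows in both groups. Any two rows now share at least $\kappa+g=\tau+1$ neighbors. Since $k-1\le3R/\kappa$, each row has degree

$$\kappa+g(k-1)\le\tau+3gR/\kappa\le4\tau.$$

Order the connectors first, then the rows, and then the hubs. Each vertex has at most $\kappa$ later neighbors, as required.

In both cases the block has at most $5\tau R$ edges and maximum degree at most $R$. Take $a=\lfloor m/(5\tau R)\rfloor\ge m/(10\tau R)$ disjoint copies. The resulting graph has at most $m$ edges and at most $\frac12\sum_vd_v^2\le mR\le w$ wedges. Since $R-1\ge R_0/5-2\ge R_0/10$, the number of pairs of rows in a common block is

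$$a\binom R2\ge\frac{m(R-1)}{20\tau}\ge\frac B{200}.$$

Each such pair has $c(u,v)>\max\{\tau,\epsilon c(u,v)\}$, so zero is not a valid estimate for it. □

Taking $w=m^2$ and $\kappa=\tau+1$ shows that Theorem 3 is optimal up to a constant factor for every $\tau\le\sqrt m/5$, at polynomially small failure probability. In particular, no linear-time listing algorithm has additive error $o(\sqrt m)$ on all graphs.

Similarly, if $m\le\binom n2$ and $\tau\le m/n$, the graph $K_{\tau+1,\lfloor n/2\rfloor}$ has at most $n$ vertices and $m$ edges, and it forces $\Omega(n^2)$ listed pairs. The exponent two obtained from Theorem 4 is therefore optimal for $m/n^{5/4}\le\tau\le m/n$.

**Theorem 9.** *Fix $\epsilon\in(0,1)$. For every $G=(V,E)$ in $\mathcal G(m,w,\kappa)$ and every positive integer $\tau$, a $(\tau,\epsilon)$-approximation can be computed with probability at least $1-1/|E|$ in time*

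$$O\left(m+\min\left\{\frac{m^2}{\tau^2},\ \frac{w\log m}\tau,\ \frac{m\kappa\log m}{\tau-\kappa+1}\right\}\right)\subseteq O(m+B\log m).$$

*If $B\ge25m$, the class contains a graph on which producing any such approximation takes time $\Omega(B)$.*

*Proof.* Graphs with fewer than $1/\epsilon$ edges are handled exactly. For the others, take $\delta=1/|E|$. Algorithm 1 gives the first term. Algorithm 2 gives the third, because $\tau-\kappa+1\le\tau$.

For the second term, sample the set of all wedges, if it is nonempty, at rate $32\lambda/(\epsilon\tau)$, and list the nonzero estimates. The implementation is that of Theorem 6 with $N(t)$ in place of $N^+(t)$. Lemma 1 and a union bound prove correctness.

The actual parameters of $G$ can be computed in linear time, so we can select the best of the three methods. Each bound is nondecreasing in $m$, $w$ and $\kappa$, and hence holds throughout the class. The lower bound is Theorem 8. □

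## 5 CONCLUSION

Counting the time to read the input, listing CN estimates with additive error $\tau$ costs $\Theta(m+m^2/\tau^2)$ in the worst case on a randomized word RAM. When a fixed relative error is allowed, the degeneracy marks a sharp change. For $\kappa\le\sqrt m/5$, every additive error $\tau<\kappa$ requires time $\Omega(m^2/\kappa^2)$ in the worst case, whereas $\tau\ge(1+\gamma)\kappa$ needs only $O(m\log m)$ for any fixed $\gamma>0$.

We leave open whether the logarithmic factors in Theorem 9 can be removed, and what the best dependence on $\epsilon$ is. The results are theoretical, and the algorithms have not been evaluated experimentally.
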